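\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\bn{\mathbf{n}}
\def\bl{\boldsymbol{\ell}}
\def\vt{\vartheta}
\def\mon{\mathfrak{m}}

\begin{document}

\title{Gyroscope-Free PEBO-SLAM under Interval Excitation:\\ Ambiguous Motions and Globally Convergent Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PEBO-SLAM observer of Yi \emph{et al.} recovers pose and map almost globally from bearings, linear velocity and angular velocity, under interval excitation. This paper determines when the angular velocity can be discarded. Measurements are noise-free, the initial pose is given, and $m\ge2$ distinct, interval exciting landmarks are tracked at all times. We construct an observer that converges globally and exponentially if these landmarks are not collinear and either $m\ge4$, or $m=3$ and the three angles between the lines of sight are distinct at one instant. We also classify the motions on which no estimator can succeed, assuming for $m\le3$ and for collinear landmarks that no two bearings become parallel. These motions stay on explicit surfaces for two landmarks, on explicit conics for a triangle, and on coaxial circles for three or more collinear landmarks. On every other motion an algebraic observer returns the map and the pose in finite time. For collinear landmarks it returns the pose up to a constant rotation about their line.
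\end{abstract}

\section{Introduction}

\subsection{Literature review}

Observers for monocular simultaneous localization and mapping (SLAM) usually rely on a gyroscope to remove the rotation from the measured bearings. The filter of \cite{LOU} and the equivariant observer of \cite{VAN} use both linear and angular velocity, and require persistency of excitation (PE). Recent designs replace the linear velocity by an accelerometer \cite{BOU,ABI,BBH}, but retain the gyroscope and a uniform excitation condition. When the sensor biases are unknown, the guarantee in \cite{ABI} is local.

Yi \emph{et al.} \cite{YI} weakened PE to interval excitation (IE) by means of a parameter estimation-based observer (PEBO) \cite{ORT}. Their main result \cite[Thm.~2]{YI} gives almost global convergence of pose and map. It assumes exact linear and angular velocities, a given initial pose, IE of every landmark, and a non-collinearity condition. Gyroscope noise and bias are left for future work.

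Depth estimation without angular velocity was proposed by Tahri \emph{et al.} \cite{TAH}, which is the closest earlier work with our sensors. They feed rotation-invariant image features and the linear velocity to an observer of PE type. An excitation condition on such features does not by itself tell which scenes and paths are admissible. This is a real concern, since reconstruction from calibrated images alone has critical configurations with many points and many views \cite{KAH}. To our knowledge, the critical motions for known linear velocity have not been classified.

\subsection{Overview and Paper Organization}

We start from the observation in \cite[Prop.~1]{YJM} that each range is a measurable signal plus an unknown constant. Rigidity of the scene gives polynomial equations for these constants. We multiply the equations by monomials and treat the monomials as unknowns, which is Macaulay's classical device \cite{CLO}; related linearizations are used for pose estimation with a known map \cite{ANS}. The main work is to find the kernel of the resulting regression on \emph{every} IE path.

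Sections \ref{sec:pre} and \ref{sec:prob} contain preliminaries and the problem. Section \ref{sec:frame} derives the regression and classifies the ambiguous motions. The observers are in Section \ref{sec:obs}, followed by two examples in Section \ref{sec:ex}. The kernel is computed in the Appendix.

\subsection{Contributions}

All results concern noise-free data and $m\ge2$ distinct, continuously tracked, IE landmarks.
\begin{itemize}
\item[\bf C1] The conclusion of \cite[Thm.~2]{YI} holds without angular velocity, globally and exponentially, for any four or more non-collinear landmarks. Three non-collinear landmarks suffice under a test on a single image, which is passed from almost every starting point (Theorems \ref{th:ls} and \ref{th:main}).
\item[\bf C2] For every $m\ge2$ and every arrangement of the landmarks, we give a necessary and sufficient condition for ambiguity (Theorem \ref{th:amb}). For $m\le3$ or collinear landmarks, this assumes that no two bearings become parallel. Every triangle admits an ambiguous motion that is even PE.
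\item[\bf C3] In the setting of C2, one finite-dimensional observer finds the map in finite time exactly when the motion is unambiguous. It also finds the pose, up to a constant rotation about the landmark line in the collinear case (Theorem \ref{th:fin}).
\end{itemize}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\|\cdot\|$ for the Frobenius norm. The matrix $\mathbf a_\times$ satisfies $\mathbf a_\times\mathbf b=\mathbf a\times\mathbf b$, and $\Pi_\y=I_3-\y\y^\top$ for a unit vector $\y$. For a signal $f$ we put $\Delta f(t)=f(t)-f(0)$. Estimates carry a hat and estimation errors a tilde.

\section{Preliminaries}\label{sec:pre}

A PEBO expresses the state through measurable signals and a constant vector $\Theta$, which is then estimated from a regression $q=\phi^\top\Theta$. Let $\phi$ be continuous and of polynomial growth. We use regressor extension in the manner of Kreisselmeier \cite{KRE}:
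\begin{equation}\label{eq:gram}
\dot\Phi=e^{-t}\phi\phi^\top,\qquad \dot p=e^{-t}\phi q,\qquad \Phi(0)=0,\quad p(0)=0,
\end{equation}
\begin{equation}\label{eq:grad}
\dot{\hat\Theta}=\gamma(p-\Phi\hat\Theta),\qquad\gamma>0 .
\end{equation}
Note that $\ker\Phi(T)$ consists of the $\zeta$ with $\phi^\top\zeta\equiv0$ on $[0,T]$. We will need only part of $\Theta$, so $\Phi$ may remain singular.

\begin{lemma}\label{lem:grad}
The states of \eqref{eq:gram}--\eqref{eq:grad} are bounded. There are $\delta,T_1>0$, depending only on $\phi$, such that every matrix $L$ with $\ker\Phi(T)\subset\ker L$ for some $T$ satisfies
$$|L\tilde\Theta(t)|\le |L|\,e^{-\gamma\delta(t-T_1)}|\tilde\Theta(0)|,\qquad t\ge T_1 .$$
\end{lemma}
\begin{proof}
The matrix $\Phi\succeq0$ is bounded and nondecreasing, and $p=\Phi\Theta$. Thus $\dot{\tilde\Theta}=-\gamma\Phi\tilde\Theta$, and $|\tilde\Theta|$ does not increase. The kernels of $\Phi(t)$ decrease, so they equal a fixed space $\mathcal K\subset\ker L$ from some time $T_1$ on. For $t\ge T_1$ the space $\mathcal K^\perp$ is invariant under $\Phi(t)$, and on it $\Phi(t)\succeq\Phi(T_1)\succeq\delta I$ for some $\delta>0$. Hence the component of $\tilde\Theta$ in $\mathcal K^\perp$ decays at rate $\gamma\delta$.
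\end{proof}

The Appendix uses the following standard facts \cite{SHA,MIR}. An irreducible algebraic curve in $\mathbb C^3$ is parameterized, injectively outside a finite set, by three meromorphic functions on a compact connected Riemann surface. On such a surface, a meromorphic function without poles is constant, a nonconstant one takes every value, and one with a single simple pole is an isomorphism onto the Riemann sphere. A nonconstant map between irreducible curves has the same number of preimages over all but finitely many points.

\section{Problem Statement}\label{sec:prob}

\subsection{Kinematic Model}

As in \cite{YI}, the pose $(R,\x)\in SO(3)\times\R^3$ and the bearings of $n$ static landmarks $\bl_i$ obey
\begin{equation}\label{eq:model}
\dot\x=R\bv,\qquad \dot R=R\boldsymbol\Omega_\times,\qquad \y_i=R^\top\bu_i,\qquad \bu_i:=\frac{\bl_i-\x}{r_i},\qquad r_i:=|\bl_i-\x|>0 .
\end{equation}
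The inputs are measurable, $\bv$ is bounded and $\boldsymbol\Omega$ is locally bounded. The anchor $(R(0),\x(0))=(R_0,\x_0)$ is given. The velocity $\bv$ is measured, whereas $\boldsymbol\Omega$ is \emph{unknown}. The bearing $\y_i$ is available when a measurable indicator $\chi_i(t)\in\{0,1\}$ equals one. Landmarks $1,\dots,m$ are \emph{tracked}, meaning that $\chi_i\equiv1$. For tracked landmarks put
\begin{equation}\label{eq:aC}
\begin{gathered}
d_{ij}:=|\bl_i-\bl_j|,\qquad C_{ij}:=\y_i^\top\y_j=\frac{r_i^2+r_j^2-d_{ij}^2}{2r_ir_j},\\
a_{ij}:=\bu_i^\top(\bl_i-\bl_j)=r_i-r_jC_{ij}.
\end{gathered}
\end{equation}
The numbers $a_{ij}/d_{ij}$, $a_{ji}/d_{ij}$ and $C_{ij}$ are the cosines of the angles of the triangle $\bl_i\bl_j\x$.

\begin{assumption}\label{as:ie}
The $m\ge2$ tracked landmarks are distinct, and for some $T>0$ we have $\int_0^T\chi_i\Pi_{\bu_i}\,dt\succ0$ for all $i\le n$.
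\end{assumption}

This is the IE condition of \cite{YI}, which is written there in a frame rotated by a constant matrix. For a tracked landmark it says that $\bu_i$ is not constant on $[0,T]$. It is necessary even with a gyroscope: if $\bu_i$ is constant, then $\bl_i+\bu_i$ produces the same bearings as $\bl_i$.

\begin{assumption}\label{as:par}
If $m\le3$, or if the tracked landmarks are collinear, then $\y_i(t)\ne\pm\y_j(t)$ for all $t\ge0$ and $i<j\le m$.
\end{assumption}

Assumption \ref{as:par} is not used in Theorems \ref{th:ls} and \ref{th:main}.

\subsection{Problem Statement}

\begin{definition}
A \emph{motion} is a solution of \eqref{eq:model} together with its tracked landmarks. It is \emph{ambiguous} if a different motion has the same anchor and produces the same $\bv,\y_1,\dots,\y_m$ on $[0,\infty)$.
\end{definition}

\noindent{\bf Problem 1.} Find the ambiguous motions. For the others, design an observer driven only by $\bv$ and the bearings such that
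\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\Big[\|\hat R-R\|+|\hat\x-\x|+\sum_i|\hat\bl_i-\bl_i|\Big]=0 .
\end{equation}

\section{Gyroscope-Free PEBO-SLAM Framework}\label{sec:frame}

In this section all indices refer to tracked landmarks.

\subsection{A Parameter Estimation Approach}

Since $\dot r_i=-\y_i^\top\bv$, the dynamic extension of \cite{YJM},
\begin{equation}\label{eq:xi}
\dot\xi_i=-\y_i^\top\bv,\qquad\xi_i(0)=0,
\end{equation}
gives $r_i=\theta_i+\xi_i$ with $\theta_i:=r_i(0)$. For a candidate $\vt\in\R^m$ let $\z_i(\vt,t):=(\vt_i+\xi_i(t))\y_i(t)$. For distinct indices define the following polynomials in $\vt$:
\begin{align*}
P_{ij}&:=\tfrac12\Delta|\z_i-\z_j|^2,\\
V_{ijk}&:=\Delta\det[\z_i,\z_j,\z_k]+\int_0^t\bv^\top\big[(\z_j-\z_i)\times(\z_k-\z_i)\big]ds .
\end{align*}
Their coefficients are available from the stored $\y_i(0)$ and finitely many integrators.

\begin{lemma}\label{lem:poly}
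The polynomials $P_{ij}$ and $V_{ijk}$ vanish at $\theta$ for all $t$. With $c:=\vt-\theta$,
\begin{equation}\label{eq:P}
P_{ij}=c_i\,\Delta a_{ij}+c_j\,\Delta a_{ji}-c_ic_j\,\Delta C_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
We have $R\z_i=\bl_i-\x+c_i\bu_i$. Expanding $|\bl_i-\bl_j+c_i\bu_i-c_j\bu_j|^2$ gives \eqref{eq:P}. At $c=0$ the determinant equals $(\bl_i-\x)^\top[(\bl_j-\bl_i)\times(\bl_k-\bl_i)]$, whose derivative is minus the integrand in $V_{ijk}$.
\end{proof}

The vector $\theta$ determines the motion. Let $E(\vt,t)$ be the matrix whose columns are the differences $\z_i-\z_1$ and their pairwise cross products. When $\z_1\times\z_2\ne0$, define also
\begin{equation}\label{eq:psi}
\begin{gathered}
\be=\frac{\z_2-\z_1}{|\z_2-\z_1|},\qquad \bn=\frac{\z_1\times\be}{|\z_1\times\be|},\qquad B=[\be,\bn,\be\times\bn],\\
\dot\psi=\frac{\bn^\top\bv}{|\z_1\times\be|},\qquad\psi(0)=0 .
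\end{gathered}
\end{equation}

\begin{lemma}\label{lem:pose}
At $\vt=\theta$ we have $\bl_i=\x_0+R_0\z_i(\theta,0)$ and $\x=\bl_1-R\z_1$. For non-collinear landmarks,
\begin{equation}\label{eq:RE}
R(t)E(\theta,t)=R_0E(\theta,0)=:E_I,\qquad\operatorname{rank}E_I=3 .
\end{equation}
For collinear landmarks with $\y_1\times\y_2\neq0$ at all times, and with $\mathbf i=(1,0,0)^\top$,
\begin{equation}\label{eq:RB}
R(t)=R_0B(0)\exp\big(\psi(t)\mathbf i_\times\big)B(t)^\top .
\end{equation}
\end{lemma}
\begin{proof}
All claims but the last follow from $R\z_i=\bl_i-\x$. In the collinear case $R\be$ is the constant direction of the landmark line. The robot is at distance $|\z_1\times\be|$ from this line, and $R\bn$ is its azimuthal unit vector. So $\psi$ is the change of its azimuth, and the frame $RB$ has turned by $\psi$ about its first axis.
\end{proof}

\subsection{A Linear Least Squares Solution}

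Let $\mon(\vt)$ list the monomials of degree one to three, beginning with $\vt_1,\dots,\vt_m$. There are $19$ of them for $m=3$ and $34$ for $m=4$. Stack all $P_{ij}$, all products $\vt_kP_{ij}$ with $k\le m$, and all $V_{ijk}$ into a vector $\phi(t)^\top\mon(\vt)-q(t)$. By Lemma \ref{lem:poly},
\begin{equation}\label{eq:lre}
q(t)=\phi(t)^\top\Theta,\qquad\Theta:=\mon(\theta).
\end{equation}
The signals $\phi$ and $q$ are available, continuous and of polynomial growth.

Consider three exceptional behaviors on a time interval.
\begin{itemize}
\item[\bf E1] All landmarks lie on a line, and $\x$ stays on a circle having this line as its axis.
\item[\bf E2] $m=2$, and $\alpha_1a_{12}+\alpha_2a_{21}-\kappa\alpha_1\alpha_2C_{12}$ is constant for some $\alpha\in\R^2\setminus\{0\}$ and $\kappa\in\R$.
\item[\bf E3] $m=3$, the landmarks are not collinear, and the following holds for some labeling and some $\sigma=\pm1$. The signals $a_{13}$ and $a_{23}$ are constant. Whenever $\x$ is off the line $\bl_1\bl_2$, the quantity $r_1+\sigma r_2$ has one fixed value and $C_{13}+\sigma C_{23}=0$.
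\end{itemize}

Call $(g_1,g_2,g_3)\in\R^3$ a \emph{relation} of the pair $(i,j)$ if $g_1a_{ij}+g_2a_{ji}-g_3C_{ij}$ is constant on $[0,T]$. Each $\zeta\in\ker\Phi(T)$ defines a linear functional $\lambda$ on the polynomials of degree at most three, by $\lambda(1)=0$ and $\lambda(\mon)=\zeta$. It annihilates the stacked polynomials for all $t\le T$. Put
$$\alpha_i:=\lambda(c_i)=\zeta_i,\qquad M_{ij}:=\lambda(c_ic_j).$$

\begin{lemma}\label{lem:ker}
Let Assumption \ref{as:ie} hold, and let E1 fail on $[0,T]$. The vectors $\alpha$ obtained in this way form a space of dimension at most one. If $\alpha\ne0$, then no pair has two independent relations, $M=\kappa\alpha\alpha^\top$ for some $\kappa\in\R$, and one of the following holds on $[0,T]$:
\begin{itemize}
\item[1)] E2 holds with this $\alpha$ and $\kappa$;
\item[2)] E3 holds, with $\alpha=\alpha_1(1,\sigma,0)$ and with fixed value $r_1+\sigma r_2=-\kappa\alpha_1$.
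\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Linear least squares]\label{th:ls}
Let Assumption \ref{as:ie} hold, and let none of E1--E3 hold on $[0,T]$. Then every minimizer of $\int_0^T|q-\phi^\top\hat\Theta|^2dt$ has $\theta$ as its first $m$ entries. For non-collinear landmarks, E1--E3 are excluded in each of these cases:
\begin{itemize}
\item[1)] $m\ge4$;
\item[2)] $m=3$, and $|C_{12}|,|C_{13}|,|C_{23}|$ are distinct at some instant of $[0,T]$.
\end{itemize}
For every triangle, the condition in 2) holds at $t=0$ for almost every $\x_0$.
\end{theorem}
\begin{proof}
The minimizers form $\Theta+\ker\Phi(T)$, so the first claim follows from Lemma \ref{lem:ker}. Case 1) is immediate. Under E3 we have $|C_{13}|=|C_{23}|$ off the line $\bl_1\bl_2$. The same equality holds on that line, where $\y_1=\pm\y_2$. This proves 2). Finally, $C_{13}^2-C_{23}^2$ is an analytic function of $\x$ away from the landmarks, and it is positive on the line $\bl_1\bl_3$. Its zero set therefore has measure zero, and likewise for the other labelings.
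\end{proof}

\subsection{The Ambiguous Motions}

Let $\mathcal Z_t$ be the set of $\vt$ such that, at all times in $[0,t]$, the stacked polynomials vanish at $\vt$ and all $\vt_i+\xi_i$ are positive. These sets decrease with $t$ and contain $\theta$.

\begin{theorem}[Classification]\label{th:amb}
Under Assumptions \ref{as:ie} and \ref{as:par}, a motion is ambiguous if and only if one of the following holds on $[0,\infty)$.
\begin{itemize}
\item[\bf A1] All landmarks lie on a line, and $\x$ stays on a circle having this line as its axis.
\item[\bf A2] $m=2$, and for some $c\in\R^2\setminus\{0\}$ the signal $c_1a_{12}+c_2a_{21}-c_1c_2C_{12}$ is constant while $r_1+c_1$ and $r_2+c_2$ stay positive.
\item[\bf A3] $m=3$, the landmarks are not collinear, and for some labeling $r_2-r_1$ is a nonzero constant and $C_{13}\equiv C_{23}$.
\end{itemize}
If none of these holds, then $\mathcal Z_t=\{\theta\}$ for all large $t$.
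\end{theorem}

\begin{proof}
\emph{A1 and A2 are ambiguous.} Take $\vt=2\theta$ in A1, where $\xi\equiv0$, and $\vt=\theta+c$ in A2. The points $\z_i':=\z_i(\vt,t)$ are positive multiples of the $\y_i$. They are collinear and have constant mutual distances, by scaling in A1 and by \eqref{eq:P} in A2. Define $R'$ by \eqref{eq:psi} and \eqref{eq:RB} evaluated at $\vt$, and put
$$\bl_i'=\x_0+R_0\z_i'(0),\qquad \x'=\bl_1'-R'\z_1'.$$
This pose is locally Lipschitz and starts at the anchor. Since $R'\be$ is constant, $R'\z_i'=\bl_i'-\x'$ for all $i$, so the bearings are again the $\y_i$.

Let $\bv'$ be the new body-frame velocity. The new ranges differ from the old ones by constants, so $\y_i^\top\bv'=\y_i^\top\bv$. Lemma \ref{lem:pose}, applied to the new motion, shows that $\bv'$ generates the same $\psi$ as $\bv$, so $\bn^\top\bv'=\bn^\top\bv$. Hence $\bv'=\bv$ almost everywhere, while the maps differ.

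\emph{A3 is ambiguous.} Let $H(t)$ be the reflection in the plane orthogonal to $\y_1-\y_2$. It swaps $\y_1$ and $\y_2$, and fixes $\y_3$. It also fixes $\bv$, because $(\y_1-\y_2)^\top\bv=\dot r_2-\dot r_1=0$. Let $H_0=R_0H(0)R_0^\top$, let $\pi$ be the transposition of $1$ and $2$, and set
$$R'=H_0RH,\qquad\x'=\x_0+H_0(\x-\x_0),\qquad\bl_i'=\x_0+H_0(\bl_{\pi(i)}-\x_0).$$
Then $R'\in SO(3)$ and the anchor is unchanged. Moreover $R'^\top\dot\x'=H\bv=\bv$ and $R'^\top(\bl_i'-\x')=r_{\pi(i)}\y_i$. The maps differ since $r_1\ne r_2$.

\emph{Converse.} Suppose that none of A1--A3 holds. Then E1 fails on $[0,t]$ for all large $t$, and we consider only such $t\ge T$. If $\theta+c\in\mathcal Z_t$ with $c\ne0$, then $\mon(\theta+c)-\mon(\theta)\in\ker\Phi(t)$. Its functional is $\lambda(f)=f(\theta+c)-f(\theta)$, so Lemma \ref{lem:ker} applies with $\alpha=c$ and $\kappa=1$. In particular $\mathcal Z_t$ lies on a line through $\theta$.

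No such point belongs to all $\mathcal Z_t$. For $m=2$ this would be A2. Otherwise $c=c_1(1,\sigma,0)$ and $r_1+c_1=-\sigma r_2$ at all times. Positivity then forces $\sigma=-1$, which is A3.

It remains to show that some $\mathcal Z_t$ is finite. For $m\ge3$, the identity $c_1=-r_1-\sigma r_2$ leaves at most one nonzero $c$ on the line. For $m=2$, suppose every $\mathcal Z_t$ is infinite. The line $\theta+\R\alpha$ is then independent of $t$, and the quadratic $P_{12}$ vanishes on it at all times. By \eqref{eq:P}, both $(\alpha_1,\alpha_2,0)$ and $(0,0,\alpha_1\alpha_2)$ are relations. They cannot be independent, so $\alpha_1\alpha_2=0$. But then A2 holds with $c=(1,0)$ or $c=(0,1)$.

Thus $\mathcal Z_t=\{\theta\}$ for large $t$. By Lemma \ref{lem:poly}, any motion with the same data has its initial ranges in $\mathcal Z_t$. By Lemma \ref{lem:pose}, it coincides with the given motion.
\end{proof}

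\begin{remark}\label{rem:conic}
In A2 the robot is confined to a surface of revolution about the line $\bl_1\bl_2$. In A3 it lies on one sheet of a hyperboloid with foci $\bl_1,\bl_2$, whose normal is $\bu_1-\bu_2$. The condition $C_{13}=C_{23}$ says that the tangent plane contains $\bl_3$. The robot therefore stays on the conic cut out by the polar plane of $\bl_3$.
\end{remark}

\section{Observer Design}\label{sec:obs}

\subsection{Finite-Time Observer for the Tracked Landmarks}

\emph{Algebraic observer:} Run \eqref{eq:xi} and \eqref{eq:gram} with the regression \eqref{eq:lre}, and store $\underline\xi_i(t):=\min_{s\le t}\xi_i(s)$. These finitely many states determine
$$\mathcal Z_t=\{\vt:\ \Phi(t)\mon(\vt)=p(t),\ \ \vt_i+\underline\xi_i(t)>0\ \ \forall i\le m\}.$$
Let $t_\star$ be the infimum of the times at which $\mathcal Z_t$ is a single point. For $t>t_\star$, evaluate the formulas of Lemma \ref{lem:pose} at that point. In the collinear case, start the integration of $\psi$ from zero at $t_\star$.

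\begin{theorem}[Convergence on every unambiguous motion]\label{th:fin}
Under Assumptions \ref{as:ie} and \ref{as:par}, $t_\star<\infty$ if and only if the motion is not ambiguous. For $t>t_\star$:
\begin{itemize}
\item[1)] the estimates of the tracked landmarks are exact;
\item[2)] if these landmarks are not collinear, the pose estimate is exact;
\item[3)] if they are collinear, the pose estimate is the true pose rotated about their line by the constant angle $-\psi(t_\star)$.
\end{itemize}
For an ambiguous motion, no estimator using only the anchor, $\bv$ and $\y_1,\dots,\y_m$ achieves \eqref{eq:goal} on all motions with these data.
\end{theorem}
\begin{proof}
For an unambiguous motion, use Theorem \ref{th:amb} and Lemma \ref{lem:pose}. In 3) the integrator returns $\psi-\psi(t_\star)$, which gives the stated rotation. For an ambiguous motion, Lemma \ref{lem:pose} shows that the second motion has different initial ranges, hence a different map. These ranges belong to every $\mathcal Z_t$, and one estimate cannot converge to both maps.
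\end{proof}

No multivariate search is needed. Once $t\ge T$ and E1 has failed, the linear system $\Phi\hat\Theta=p$ confines $\vt$ to a point or a line, by Lemma \ref{lem:ker}. On a line, only univariate equations of degree at most three remain.

\subsection{Landmark and Pose Observer in the Inertial Frame}

We now give an observer with smooth dynamics, which also maps the untracked landmarks. Put $W(\vt,t):=E(\vt,t)E(\vt,0)^\top$ and, for $k>m$,
$$A_k(\vt,t):=\int_0^te^{-s}\chi_kW^\top\Pi_{\y_k}W\,ds,\qquad b_k(\vt,t):=-\int_0^te^{-s}\chi_kW^\top\Pi_{\y_k}\z_1\,ds .$$
These are polynomials in $\vt$ of degree at most eight, and the observer integrates their \emph{coefficients}. In this way a landmark may leave the view before $\hat\theta$ has converged, and its sightings are still used correctly.

\emph{Localization and mapping observer:} Run \eqref{eq:xi}, \eqref{eq:gram} and \eqref{eq:grad} with the regression \eqref{eq:lre}. Let $\hat\theta$ be the first $m$ entries of $\hat\Theta$, and let
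\begin{equation}\label{eq:beta}
\dot{\hat\beta}_k=\gamma\big[b_k(\hat\theta,t)-A_k(\hat\theta,t)\hat\beta_k\big],\qquad k>m .
\end{equation}
The outputs are
\begin{equation}\label{eq:out}
\begin{aligned}
\hat\bl_i&=\x_0+\hat\theta_iR_0\y_i(0)\quad(i\le m), &\quad \hat\bl_k&=\hat\bl_1+R_0W(\hat\theta,0)\hat\beta_k\quad(k>m),\\
\hat R&\in\operatorname*{arg\,min}_{Q\in SO(3)}\|QE(\hat\theta,t)-R_0E(\hat\theta,0)\|, & \hat\x&=\hat\bl_1-\hat R\z_1(\hat\theta,t).
\end{aligned}
\end{equation}
The minimization is Wahba's problem \cite{WAH}, which one $3\times3$ singular value decomposition solves.

\begin{theorem}[Localization and mapping without a gyroscope]\label{th:main}
Let Assumption \ref{as:ie} hold, and let the tracked landmarks be non-collinear. Suppose that $m\ge4$, or that $m=3$ and E3 fails on $[0,T]$, for instance because $|C_{12}|,|C_{13}|,|C_{23}|$ are distinct at some instant. Then, for every $\gamma>0$ and all $\hat\Theta(0)$ and $\hat\beta_k(0)$, the observer achieves \eqref{eq:goal} for all $n$ landmarks, exponentially fast.
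\end{theorem}
\begin{proof}
By Theorem \ref{th:ls} and Lemma \ref{lem:grad}, $\tilde\theta$ is bounded and decays exponentially.

We have $\z_i(\hat\theta,t)-\z_i(\theta,t)=\tilde\theta_i\y_i$, and the true differences $\z_i-\z_1$ have constant length. Hence
$$\epsilon(t):=\|E(\hat\theta,t)-E(\theta,t)\|+\|E(\hat\theta,0)-E(\theta,0)\|=O(|\tilde\theta(t)|).$$
By \eqref{eq:RE}, the cost in \eqref{eq:out} is at most $\epsilon$ at $Q=R$, and therefore also at $Q=\hat R$. It follows that
$$\|(\hat R-R)E(\theta,t)\|=\|\hat RE(\theta,t)-E_I\|\le2\epsilon .$$
Since $E(\theta,t)=R^\top E_I$ and $E_I$ has rank three, $\|\hat R-R\|=O(|\tilde\theta|)$. As $r_1$ grows at most linearly, $|\hat\x-\x|=O((1+t)|\tilde\theta|)$. Also $|\hat\bl_i-\bl_i|=|\tilde\theta_i|$ for $i\le m$.

For $k>m$, note that $W(\theta,t)=R^\top G$ with the invertible constant matrix $G=E_IE_I^\top R_0$. Put $\beta_k=G^{-1}(\bl_k-\bl_1)$. At $\vt=\theta$ we have $\z_1+W\beta_k=r_k\y_k$, so $b_k(\theta,t)=A_k(\theta,t)\beta_k$. By Assumption \ref{as:ie}, there is $\delta_k>0$ such that
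$$A_k(\theta,t)=G^\top\Big(\int_0^te^{-s}\chi_k\Pi_{\bu_k}ds\Big)G\succeq2\delta_kI_3,\qquad t\ge T .$$
The coefficients of $A_k$ and $b_k$ are bounded in time. So $A_k(\hat\theta,t)\succeq\delta_kI_3$ for large $t$, and \eqref{eq:beta} becomes
$$\dot{\tilde\beta}_k=-\gamma A_k(\hat\theta,t)\tilde\beta_k+O(|\tilde\theta|).$$
Thus $\tilde\beta_k$ decays exponentially. Since $R_0W(\theta,0)=G$, so does $\hat\bl_k-\bl_k$.
\end{proof}

\subsection{Discussions}

\begin{remark}
The geometric assumption of \cite[Thm.~2]{YI} implies non-collinearity. So when all landmarks are in view and at least four are distinct, Theorem \ref{th:main} strengthens that result while using one sensor fewer. Gyroscope noise and bias cannot affect the estimates. With $m\le4$ the computational cost is still linear in $n$, although with a larger constant.
\end{remark}

\begin{remark}
If the robot moves in the plane of three non-collinear landmarks, then E3 is impossible, because a constant $a_{13}$ would make $\bu_1$ constant. In planar SLAM, every triangle therefore works on every IE path.
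\end{remark}

\begin{remark}
The attitude is an output of the observer rather than a state on $SO(3)$. This allows global convergence, but $\hat R$ may jump during the transient. The rates depend on the path, and we do not claim the element-wise monotonicity of \cite[Thm.~1]{YI}. The integrators \eqref{eq:xi} can drift under persistent noise in $\bv$ or $\y_i$, which we do not analyze.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples are analytical; no numerical simulations are reported.

\subsection{Ambiguity in spite of PE}

Every triangle admits a motion of type A3. Choose coordinates with $\bl_1=(f,0,0)$, $\bl_2=(-f,0,0)$ and $\bl_3=(p_1,p_2,0)$, where $f>0$ and $p_2\ne0$. Let $a,b>0$ satisfy $a^2+b^2=f^2$. The sheet $r_2-r_1=2a$ and the polar plane of Remark \ref{rem:conic} are
$$\frac{x_1^2}{a^2}-\frac{x_2^2+x_3^2}{b^2}=1\quad(x_1>0),\qquad\frac{p_1x_1}{a^2}-\frac{p_2x_2}{b^2}=1 .$$
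For $x_1\in[2f,3f]$ and small $b$, they give $x_2=O(b^2)$ and $x_3^2\ge3b^2-O(b^4)>0$. This defines a smooth arc off the plane of the landmarks. The arc is not straight, because the sheet contains no segment.

Let the robot travel back and forth along it periodically. Every $\Pi_{\bu_i}$ is then PE and Assumption \ref{as:par} holds, yet the motion is ambiguous. So an extra condition for $m=3$ in Theorem \ref{th:main} is unavoidable, whatever the triangle.

\subsection{Convergence without PE}

Let the landmarks be the four corners of a rectangle. The robot follows a short arc of their circumscribed circle, avoiding the corners, and then stops. By the inscribed angle theorem all $C_{ij}$ are constant. The images are thus those of a purely rotating camera, and by themselves they carry no depth information. Nevertheless each $\bu_i$ is nonconstant, so Theorem \ref{th:main} recovers the pose and the map.

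\section{Conclusion}

Under interval excitation and with exact data, four continuously tracked non-collinear landmarks make the gyroscope in PEBO-SLAM redundant, and three do so from almost every starting point. For the remaining arrangements of two or more tracked landmarks, Theorem \ref{th:amb} lists the ambiguous motions, provided that no two bearings become parallel. Persistent noise and a biased linear velocity remain to be studied.

\appendix

\subsection{Two Lemmas on Cubic Curves}

Fix nonzero reals $\alpha_i$, reals $\kappa$ and $k_{ij}=k_{ji}$, and distances $d_{ij}>0$ satisfying the weak triangle inequality. By \eqref{eq:aC}, the equation $\alpha_ia_{ij}+\alpha_ja_{ji}-\kappa\alpha_i\alpha_jC_{ij}=k_{ij}$ implies $F_{ij}(r_i,r_j)=0$, where
\begin{equation}\label{eq:F}
\begin{aligned}
F_{ij}&:=N\,(r_i^2+r_j^2-d_{ij}^2)-2r_ir_j(\alpha_ir_i+\alpha_jr_j-k_{ij}),\\
N&:=\alpha_ir_j+\alpha_jr_i+\kappa\alpha_i\alpha_j .
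\end{aligned}
\end{equation}
We regard the $r_i$ as complex variables, and drop pair indices when they are clear. The cubic part of $F_{ij}$ is $(r_i^2-r_j^2)(\alpha_jr_i-\alpha_ir_j)$. With $S=r_i+r_j$, $D=r_i-r_j$ and $k'=k_{ij}+\kappa\alpha_i\alpha_j$, the equation $F_{ij}=0$ reads
\begin{equation}\label{eq:star}
N\,(D^2-d^2)=2r_ir_j\big[(\alpha_i-\alpha_j)D-k'\big].
\end{equation}
The \emph{sign change} $(r_i,\alpha_i)\mapsto(-r_i,-\alpha_i)$ turns $F_{ij}$ into $-F_{ij}$. We call the four lines $S=\pm d$ and $D=\pm d$ \emph{flat}, since they describe flat triangles. Sign changes permute them.

\begin{lemma}\label{lem:pair}
Suppose that $F_{ij}$ vanishes on an irreducible component of a conic $(D-D_0)(S-S_0)=q_0$, and that this component is not a flat line. Then $\sigma:=\alpha_j/\alpha_i=\pm1$, and the component is the line $r_i+\sigma r_j=-\kappa\alpha_i$.
\end{lemma}
\begin{proof}
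Suppose $q_0\ne0$. The conic is then irreducible and divides $F_{ij}$, with cofactor $\alpha_jr_i-\alpha_ir_j+\text{const}$. The points $(\pm d,0)$ and $(0,\pm d)$ are zeros of $F_{ij}$, and they are the vertices of a square. Adjacent vertices share the value of $S$ or of $D$, so the conic contains no two of them that are adjacent. The cofactor thus vanishes at two opposite vertices, hence on a coordinate axis. This contradicts $\alpha_i\alpha_j\neq0$.

So $q_0=0$. After a sign change of the index $j$ if needed, the component is $D=D_0$ with $D_0^2\ne d^2$. On it the left side of \eqref{eq:star} has degree at most one in $r_j$, and the right side is a constant times $r_j(r_j+D_0)$. Both sides therefore vanish. Hence $N=(\alpha_i+\alpha_j)r_j+\alpha_j(D_0+\kappa\alpha_i)\equiv0$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:triple}
Only finitely many common zeros of $F_{12},F_{13},F_{23}$ in $\mathbb C^3$ have no pair $(r_i,r_j)$ on a flat line.
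\end{lemma}
\begin{proof}
Each value of $r_1$ leaves finitely many values of $r_2$ and $r_3$. If the claim fails, the common zero set thus contains an irreducible curve on which no $S^2-d^2$ or $D^2-d^2$ vanishes identically. Let $\Gamma$ be its Riemann surface. The cubic parts show that $r_1,r_2,r_3$ have the same poles. At each pole the \emph{slope} $\lim r_i/r_j$ is $1$, $-1$ or $\alpha_i/\alpha_j$. After sign changes, all $\alpha_i$ are positive.

\emph{Pairs with $\alpha_i\ne\alpha_j$.} The three slopes are distinct. By the implicit function theorem, for large $|r_j|$ the three roots $r_i$ of $F_{ij}$ are Laurent series in $r_j$, one for each slope. Let $D_0$ and $S_0$ be the constant terms for the slopes $1$ and $-1$. If no pole had slope $\alpha_i/\alpha_j$, then $(D-D_0)(S-S_0)$ would have no poles and would be constant. This contradicts Lemma \ref{lem:pair}. Hence
\begin{equation}\label{eq:slope}
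\text{some pole has slope }\alpha_i/\alpha_j .
\end{equation}

\emph{Pairs with $\alpha_i=\alpha_j$.} Put $b=\kappa\alpha_i$ and $h=k'/(2\alpha_i)$. Then \eqref{eq:star} becomes
\begin{equation}\label{eq:equal}
D^2(S+b-h)=d^2(S+b)-hS^2 .
\end{equation}
If $h=0$, then $S\equiv-b$, and no pole has slope $1$. Dividing \eqref{eq:equal} by $S^2$ or by $D^2$, we obtain
\begin{equation}\label{eq:branch}
\begin{aligned}
&D^2/S\to-h\ne0&&\text{at a pole of slope }1,\\
&S\to h-b&&\text{at a pole of slope }{-1}.
\end{aligned}
\end{equation}

\emph{Case 1: exactly two $\alpha_i$ are equal, say $\alpha_1=\alpha_2\ne\alpha_3$.} Near any pole, $r_1$ and $r_2$ are Laurent series in $r_3$. So $D_{12}^2$ is zero or has even order in $r_3$, whereas $S_{12}$ has order one if $r_1/r_2\to1$. By \eqref{eq:branch}, it follows that $r_1/r_2\to-1$ at every pole. At the pole given by \eqref{eq:slope} for the pair $(1,3)$, we get $r_2/r_3\to-\alpha_2/\alpha_3$. This is not a possible slope.

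\emph{Case 2: $\alpha_1=\alpha_2=\alpha_3$.} Suppose some pole has a slope $-1$. After relabeling, $r_1/r_2\to1$ and $r_1/r_3\to-1$ there. By \eqref{eq:branch}, $D_{12}=S_{13}-S_{23}$ is then both bounded and unbounded. So all slopes are $1$, and all $h_{ij}$ are nonzero.

For each pair, $S$ takes the value $h-b$ at some point, which cannot be a pole of the $r_i$. There \eqref{eq:equal} gives
\begin{equation}\label{eq:dh}
d_{ij}=|h_{ij}-b| .
\end{equation}
The right side of \eqref{eq:equal} now factors as $-(S+b-h)\big(hS+b(h-b)\big)$. Hence $D^2+h(S+b)=b^2$. Since $S=2r_i-D$, this is equivalent to
\begin{equation}\label{eq:parab}
(D_{ij}-h_{ij}/2)^2=h_{ij}(\mu_{ij}-2r_i),\qquad\mu_{ij}:=\frac{(h_{ij}-2b)^2}{4h_{ij}} .
\end{equation}
Put $f_j=D_{1j}-h_{1j}/2$ for $j=2,3$, and substitute $r_j=r_1-h_{1j}/2-f_j$ into $D_{23}^2+h_{23}(S_{23}+b)=b^2$. By \eqref{eq:parab}, the result is a linear dependence of $1,f_2,f_3,f_2f_3$ over $\mathbb C(r_1)$, in which $f_2f_3$ has coefficient $-2$. If $\mu_{12}\ne\mu_{13}$, then none of $f_2^2$, $f_3^2$, $f_2^2f_3^2$ is a square in $\mathbb C(r_1)$, and no such dependence exists. By symmetry, all $\mu_{ij}$ equal one number $\mu$.

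The three $h_{ij}$ are thus roots of $X^2-4(\mu+b)X+4b^2$. Two of them coincide, say $h_{12}=h_{13}=h$. At a pole $D_{ij}^2/r_1\to-2h_{ij}$, and $D_{23}=D_{13}-D_{12}$. Since $h_{23}\neq0$, this forces $h_{23}=4h$. The product of the two roots is $4h^2=4b^2$, so $h=\pm b$. By \eqref{eq:dh}, the triple $(d_{12},d_{13},d_{23})$ is $(0,0,3)|b|$ or $(2,2,5)|b|$. Neither consists of positive numbers satisfying the triangle inequality.

\emph{Case 3: the $\alpha_i$ are distinct.} Two slopes determine the third. So at a pole the direction $(r_1:r_2:r_3)$ is either $(\alpha_1:\alpha_2:\alpha_3)$ or one of the four $(1:\pm1:\pm1)$. The first occurs by \eqref{eq:slope}. A direction determines $r_2$ and $r_3$ as Laurent series in $r_1$. Since the parameterization is generically injective, each direction belongs to at most one pole, and that pole is simple.

Near the pole of direction $(\alpha_1:\alpha_2:\alpha_3)$, each value of $(r_i,r_j)$ has only one preimage in $\Gamma$. The map $(r_i,r_j)$ is therefore generically injective, and two poles cannot have the same slope for the pair $(i,j)$. But any two of the directions $(1:\pm1:\pm1)$ share a slope for some pair. Hence there are at most two poles.

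Suppose there is one pole. The functions $r_i/\alpha_i-r_j/\alpha_j$ have no poles, so $r_i=\alpha_i(w+\eta_i)$ for a coordinate $w$ and constants $\eta_i$. Then $N=\alpha_i\alpha_j(2w+\eta_i+\eta_j+\kappa)$. If $\eta_i=\eta_j$, the second term of \eqref{eq:F} vanishes to order at least two at $w=-\eta_i$, and the first to order at most one. So $\eta_i\ne\eta_j$. If $\eta_i-\eta_j\ne\pm\kappa$, then evaluating \eqref{eq:F} at $w=-\eta_i$ and at $w=-\eta_j$ gives
$$\alpha_j^2(\eta_i-\eta_j)^2=d^2=\alpha_i^2(\eta_i-\eta_j)^2,$$
which is false. Thus $\eta_1-\eta_2$, $\eta_2-\eta_3$ and $\eta_3-\eta_1$ all equal $\pm\kappa\ne0$, and they cannot sum to zero.

Suppose there are two poles. Apply sign changes so that the second direction is $(1:1:1)$; the $|\alpha_i|$ remain distinct. The function $w=(r_1-r_2)/(\alpha_1-\alpha_2)+\text{const}$ has a single simple pole, so it is a coordinate on $\Gamma$. Choose the constant so that $w=0$ at the second pole. For some $\nu\ne0$ and constants $\eta_i$,
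$$r_i=\alpha_iQ_i/w,\qquad Q_i=w^2+\eta_iw+\nu_i,\qquad\nu_i=\nu/\alpha_i .$$
The $\nu_i$ are distinct. Moreover
$$N=\frac{\alpha_i\alpha_j(Q_i+Q_j+\kappa w)}{w},\qquad D=(\alpha_i-\alpha_j)(w+\tau),\qquad\tau:=\frac{\alpha_i\eta_i-\alpha_j\eta_j}{\alpha_i-\alpha_j}.$$
At $w=0$ the product $r_ir_j$ has a double pole, while the left side of \eqref{eq:star} has at most a simple one. So the bracket in \eqref{eq:star} vanishes there, and it equals $(\alpha_i-\alpha_j)^2w$. Thus, for some constant $\tau'$,
\begin{equation}\label{eq:quartic}
(Q_i+Q_j+\kappa w)(w^2+2\tau w+\tau')=2Q_iQ_j .
\end{equation}
The coefficient of $w^3$ gives $4\tau=\eta_i+\eta_j-\kappa$, that is,
$$(3\alpha_i+\alpha_j)(\eta_i+\kappa/2)=(3\alpha_j+\alpha_i)(\eta_j+\kappa/2).$$
These three linear equations in the $\eta_i+\kappa/2$ have determinant $\pm6(\alpha_1-\alpha_2)(\alpha_2-\alpha_3)(\alpha_3-\alpha_1)\ne0$. Hence every $\eta_i$ and every $\tau$ equals $-\kappa/2$. The coefficients of $w^2$ and $w^0$ in \eqref{eq:quartic} now give $2\tau'=\nu_i+\nu_j+\kappa^2/2$ and $(\nu_i+\nu_j)\tau'=2\nu_i\nu_j$. Eliminating $\tau'$,
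$$(\nu_i-\nu_j)^2+\tfrac12\kappa^2(\nu_i+\nu_j)=0 .$$
Subtract the equations for the pairs $(i,j)$ and $(i,k)$, and divide by $\nu_j-\nu_k$. This yields $3\nu_i=\nu_1+\nu_2+\nu_3+\kappa^2/2$ for each $i$. So the $\nu_i$ are equal, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ker}}

All signals are restricted to $[0,T]$. No $\bu_i$ is constant, so $\x$ does not stay on any line through a landmark. Let $\mathcal A$ be the linear space of vectors $g\in\R^m$ such that every pair $(i,j)$ has a relation beginning with $(g_i,g_j)$. Apply $\lambda$ to \eqref{eq:P}, and to \eqref{eq:P} multiplied by $c_k$. This shows that $(\alpha_i,\alpha_j,M_{ij})$ is a relation, and that $\alpha$ and all columns of $M$ lie in $\mathcal A$.

\emph{Step 1: two constant ranges.} Suppose that two of the ranges are constant. Then $\x$ moves on a circle whose axis passes through the two landmarks. As E1 fails, some landmark is off this axis. Take any $\bl_i$ on the axis and any $\bl_j$ off it. The range $r_i$ is constant, and $r_j$ takes infinitely many values. A relation of this pair thus gives a polynomial identity in $r_j$:
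$$g_1r_j(r_i^2-r_j^2+d^2)+g_2r_i(r_j^2-r_i^2+d^2)-g_3(r_i^2+r_j^2-d^2)=\text{const}\cdot r_j .$$
Its two leading coefficients give $g_1=0$ and $g_3=g_2r_i$. So every vector of $\mathcal A$ has zero $i$-th entry. In particular $\alpha_i=0$ and $M_{ij}=0$, and then $\alpha_jr_i=M_{ij}=0$. Hence $\alpha=0$, and the lemma holds. From now on, no two ranges are both constant.

\emph{Step 2: no pair has two independent relations.} Otherwise the three cosines $(X,Y,Z)$ of the triangle $\bl_i\bl_j\x$ stay on a line of $\R^3$. They also satisfy
$$X^2+Y^2+Z^2+2XYZ=1 .$$
If they are constant, the triangle is always flat or has constant sides, and both are excluded. If not, this cubic surface contains the whole line. The cubic term then shows that one cosine is constant along the line. A plane section on which one coordinate is a constant in $(-1,1)$ is an ellipse, so this cosine is $\pm1$. The triangle is again always flat, a contradiction.

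Two independent vectors of $\mathcal A$ would have independent restrictions to some pair of indices. Hence $\dim\mathcal A\le1$. Assume from now on that $\alpha\ne0$. The symmetric matrix $M$ has its columns in $\R\alpha$, so $M=\kappa\alpha\alpha^\top$. Therefore
\begin{equation}\label{eq:rel}
\alpha_ia_{ij}+\alpha_ja_{ji}-\kappa\alpha_i\alpha_jC_{ij}\quad\text{is constant for every pair.}
\end{equation}
For $m=2$ this is alternative 1). Let $m\ge3$.

\emph{Step 3: at most two $\alpha_i$ are nonzero.} For a set $I$ of two or three indices, consider the lines joining these landmarks. They coincide or meet only at landmarks, so the path cannot stay in their union. Let $\mathcal S_I\neq\emptyset$ be the set of values of $(r_i)_{i\in I}$ at the times when $\x$ is off these lines.

This set has no isolated point. Indeed, being off the lines is an open condition on $(r_i)_{i\in I}$. The times at which an isolated value is taken would thus form an open and closed subset of $[0,T]$, making two ranges constant. In particular $\mathcal S_I$ is infinite. By \eqref{eq:rel} and Lemma \ref{lem:triple}, no three $\alpha_i$ are nonzero.

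\emph{Step 4: reduction to a triangle.} The set $J=\{j:\alpha_j=0\}$ is nonempty. For $i\notin J$ and $j\in J$, \eqref{eq:rel} says that $a_{ij}=\bu_i^\top(\bl_i-\bl_j)$ is constant. A continuous unit vector with two independent constant components is constant. So for each $i\notin J$, the vectors $\bl_i-\bl_j$ with $j\in J$ are parallel. If $|J|\ge2$, all landmarks are therefore collinear.

Suppose that the landmarks are collinear. If $\alpha_i$ and $\alpha_k$ are both nonzero, then $a_{ik}$ and $a_{ki}$ are both constant, contrary to Step 2. So only one entry $\alpha_i$ is nonzero, and the off-diagonal entries of $M$ vanish. Take distinct $j,k\in J$ and put $\mathbf d=\bl_j-\bl_k$. The bearings are coplanar, so the determinant in $V_{ijk}$ is zero for all $\vt$. The remaining term is affine in each $c_l$, and thus
$$0=\lambda(V_{ijk})=\alpha_i\int_0^t\dot\x^\top(\bu_i\times\mathbf d)\,ds,\qquad t\le T .$$
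Hence $\dot\bu_i=-\Pi_{\bu_i}\dot\x/r_i$ is orthogonal to $\bu_i\times\mathbf d$ almost everywhere. It is also orthogonal to $\bu_i$, and to $\mathbf d$ because $\bu_i^\top\mathbf d$ is constant. Either these three vectors are always a basis, or $\bu_i$ is always parallel to $\mathbf d$. In both cases $\bu_i$ is constant, a contradiction.

So the landmarks are not collinear, $|J|=1$ and $m=3$. Label them so that $\alpha_3=0$.

\emph{Step 5: the triangle.} The signals $a_{13}$ and $a_{23}$ are constant, and $r_3^2=r_i^2-2a_{i3}r_i+d_{i3}^2$ for $i=1,2$. Thus $\mathcal S_{\{1,2\}}$ lies on a conic
$$(r_1-a_{13})^2-(r_2-a_{23})^2=\text{const},$$
which has the form required by Lemma \ref{lem:pair}. The set $\mathcal S_{\{1,2\}}$ has no isolated point, so each of its points lies on a component containing infinitely many of them. Such a component is not flat, and $F_{12}$ vanishes on it. By Lemma \ref{lem:pair}, $\sigma=\alpha_2/\alpha_1=\pm1$, and the component is the line $r_1+\sigma r_2=-\kappa\alpha_1$. As a factor of the conic, this line has the equation
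$$(r_1-a_{13})+\sigma(r_2-a_{23})=0 .$$
By \eqref{eq:aC}, the left side equals $r_3(C_{13}+\sigma C_{23})$. This is alternative 2). \hfill$\blacksquare$

\end{document}
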